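# How Short Episodes Amplify Noise in Stochastic Reward Machine Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic reward machines are learned by finding a smallest machine that matches the observed rewards up to a noise bound $\epsilon$. Exact agreement of two machines on episodes of linear length implies agreement forever, but approximate agreement can deteriorate beyond the training episodes. We quantify this loss. Let the MDP have $k$ states, the reward machine $n$ states, and the episodes length $m$, with $2kn<m\le kn^2$. Without its separation assumption on the noise, the SRMI algorithm can retain an error of $\Omega(\epsilon kn^2/m)$ in the expected rewards forever. We prove a matching upper bound when the true machine is reversible, and the bound $O(\epsilon(kn^2/m)^2)$ for all machines. In this range, a worst-case error of $O(\epsilon)$ is therefore attained exactly when $m=\Omega(kn^2)$. For consistent hypotheses that need not be minimal, a polynomial loss already occurs at twice the training length.

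## 1 Introduction

An agent that infers a reward machine sees only episodes of bounded length, while the inferred machine predicts rewards for histories of every length. This extrapolation is justified by a classical fact: two small automata that agree on all short inputs agree on all inputs.

With noisy rewards, agreement is only approximate. The SRMI algorithm of Corazza, Gavran, and Neider [1] accepts a hypothesis if its outputs are within a known bound $\epsilon$ of the observed rewards. Its analysis recovers exact agreement through a separation assumption: reward distributions that fit into a common interval of length $2\epsilon$ must have equal means. The assumption fails, for instance, if one reward is very noisy and two others are precise and close together.

One would hope that SRMI then still finds every expected reward up to $O(\epsilon)$. On histories that fit into an episode, it eventually does. We show that the error on longer histories is governed by

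$$x=\frac{kn^2}{m},$$

where $k$ is the size of the MDP, $n$ bounds the size of the machines, and $m$ is the episode length.

Suppose that $2kn<m\le kn^2$ and that two machines agree up to $\epsilon$ on histories of length at most $m$. The table bounds their worst-case disagreement in units of $\epsilon$, up to constant factors.

| Machines | Length of history | Lower bound | Upper bound |
|---|---|---|---|
| one reversible, one arbitrary | unbounded | $x$ | $x$ |
| both arbitrary | unbounded | $x$ | $\min\{n,x^2\}$ |
| both arbitrary | $2m$ | $x^{1/9}$ | $x$ |

A machine is reversible if its transitions never merge states, except into a sink. The lower bound $x$ holds for every run of SRMI on our example, whichever minimal machine the constraint solver returns. We do not determine the exact exponents in the last two rows.

Our contributions are 1) lower bounds showing that a constant-factor guarantee needs episodes of length $\Omega(kn^2)$, 2) upper bounds that give SRMI a guarantee without the separation assumption, tight for reversible environments, and 3) a counterexample to the episode-length lemma of [1] as stated.

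### 1.1 Related Work

Reward machines were introduced by Toro Icarte et al. [2]. Xu et al. [3] infer them from noise-free episodes of length $2^{k+1}(n+1)-1$, and [1] carries this length over to noisy rewards. Parac et al. [4] consider noise in the labels instead.

A product construction shows that length $kn^2$ exposes every disagreement between two machines. Corazza et al. [5] give this argument for reward machines, and Shehab, Aspeel, and Ozay [6] use the same length for inference from policies. For exact agreement, Moore's argument [7] needs only a length linear in $n$. We show that the product bound has the right order for approximate agreement, even if any constant loss is tolerated.

Quadratic distinguishing lengths are classical for machines with unspecified outputs [8], and Panteleev [9] studies other variants of distinguishability. These works concern the length of a first disagreement. We know of no earlier trade-off between the tested length and the size of later disagreements.

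Our first example uses two coprime periods, as in the setting of Fine and Wilf [10]. Our counting lemma is a bipartite relative of the sparsity results for vertex connectivity of Mader [11] and of Nagamochi and Ibaraki [12]. We prove it with the triangular criterion for linear independence [13].

## 2 Preliminaries

A *labeled MDP* has $k$ states, an initial state, finitely many actions, and a label on each transition. Trajectories start in the initial state and use transitions of positive probability. A label sequence is *attainable* if some trajectory produces it.

A *stochastic reward machine* (SRM) is a deterministic finite automaton over the labels whose transitions output bounded reward distributions. Its *structure* is the automaton without the outputs. For a nonempty label sequence $\lambda$, let $\mathcal T(\lambda)$ be the mean of the last distribution that $\mathcal T$ outputs on $\lambda$.

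**Definition 1.** For $L\in\mathbb N\cup\{\infty\}$, the **gap** between SRMs $\mathcal T$ and $\mathcal H$ is

$$\operatorname{gap}_L(\mathcal T,\mathcal H)=\max\{\,|\mathcal T(\lambda)-\mathcal H(\lambda)| : \lambda\text{ attainable},\ 1\le|\lambda|\le L\,\}.$$

**Definition 2.** An SRM is **reversible** if distinct states have distinct successors under every label, except that they may merge into one designated sink that all labels fix.

Every output of the environment SRM $\mathcal T$ is supported on an interval of length at most $2\epsilon$, where $\epsilon>0$ is known. A *trace* is a label sequence with its sampled rewards. It is *$\epsilon$-consistent* with $\mathcal H$ if each reward is within $\epsilon$ of the mean that $\mathcal H$ predicts.

The convergence theorem of [1] uses the following condition. We impose it only where stated.

**Assumption 1 ([1]).** Two outputs of $\mathcal T$ whose supports fit into one interval of length $2\epsilon$ have equal means.

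SRMI stores the traces that contradict its hypothesis in a set $X$. Such a counterexample has *Type 1* if changing the outputs restores consistency with $X$, and *Type 2* otherwise. We start SRMI from a one-state hypothesis and use only three of its properties.

1. After each episode, the hypothesis is $\epsilon$-consistent with $X$ and with that episode's trace.
2. The structure changes only after a Type 2 counterexample. The new hypothesis has minimum size among those consistent with $X$.
3. Episodes have length $m$. Given the past, each attainable sequence of length at most $m$ begins the next episode with probability bounded away from zero.

An abandoned structure is inconsistent with $X$ for every choice of outputs, so it never returns. Hypotheses have at most $|\mathcal T|$ states, because $\mathcal T$ with its outputs replaced by their interval midpoints is always consistent. Hence every run reaches a final structure.

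**Running example.** In *Seasons*, an agent periodically decides whether to trade in a market whose prices follow a cycle.

The MDP $\mathcal M_k$ is a cycle of $k$ states that advances under both actions, $\mathtt a$ (trade) and $\mathtt b$ (wait). Every $k$-th step is a *decision* and is labeled by the chosen action. All other steps are labeled $\emptyset$.

The SRM $\mathcal T_n$ has states $\mathbb Z_n$, called seasons, and starts in $0$. Both $\mathtt a$ and $\mathtt b$ advance the season by one, and other labels leave it unchanged. In season $i$, label $\mathtt a$ outputs the uniform distribution

$$U[\mu_i-\epsilon/2,\ \mu_i+\epsilon/2],\qquad \mu_i=A\sin(2\pi i/n).$$

All other outputs are $U[-\epsilon,\epsilon]$. This machine is reversible, its noise is symmetric, and $\epsilon$ is its exact dispersion bound.

## 3 Lower bounds

### 3.1 SRMI on short episodes

Calendars with $n$ and $n-1$ seasons need order $n^2$ decisions to drift apart. On short episodes the drift passes for noise, and SRMI has no reason to add the last state.

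**Theorem 1.** *Let $n\ge5$ be prime, let $k,m\ge1$, and consider Seasons with $A=\epsilon x/16$. Every hypothesis $\mathcal H$ in every run of SRMI with episode length $m$ satisfies*

$$\operatorname{gap}_\infty(\mathcal T_n,\mathcal H)\ge\epsilon x/20 .$$

*Moreover, every deterministic policy that depends only on the states of $\mathcal M_k$ and $\mathcal H$ has long-run expected reward $0$ per decision, whereas $\epsilon x/64$ is achievable.*

Lemma 3 of [1] concerns attainable sequences that refute, with positive probability, every choice of outputs for the current structure. It states that if such a sequence exists, then episodes of length $2^{k+1}(n+1)-1$ eventually yield a Type 2 counterexample.

**Corollary 1.** *Lemma 3 of [1] is false as stated, already for a one-state MDP.*

The instance used here violates Assumption 1, so it does not contradict the convergence theorem of [1]. Appendix A gives two variants that satisfy the assumption.

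### 3.2 Doubling the horizon

In Seasons, the error grows slowly and peaks only after order $kn^2$ steps. One might expect histories of length comparable to $m$ to be safe. The next result shows that consistency does not ensure this.

**Theorem 2.** *There is a constant $c_0>0$ such that, whenever $kn\le m\le kn^2$, there are SRMs $\mathcal T,\mathcal H$ with at most $n$ states that satisfy, over $\mathcal M_k$,*

$$\operatorname{gap}_m(\mathcal T,\mathcal H)\le\epsilon
\qquad\text{and}\qquad
\operatorname{gap}_{2m}(\mathcal T,\mathcal H)\ge c_0\,x^{1/9}\epsilon .$$

The construction uses many cycles of slightly different lengths. The position reached on one cycle selects the next cycle. A difference in position thus becomes a difference in speed, and the drift grows exponentially.

If we halve all means and give $\mathcal T$ noise of radius $\epsilon/2$, then $\mathcal H$ is consistent with every trace of length at most $m$. We do not claim that $\mathcal H$ is minimal.

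## 4 Upper bounds

We now show that any constant fraction of the product length $kn^2$ limits the loss to a constant factor, provided that $m>2kn$.

**Theorem 3.** *Let the MDP have $k$ states, let $\mathcal T$ and $\mathcal H$ have at most $n$ states, and let $2kn<m\le kn^2$. If $\operatorname{gap}_m(\mathcal T,\mathcal H)\le\epsilon$, then*

- *(a) $\operatorname{gap}_\infty(\mathcal T,\mathcal H)\le(2n+2)\,\epsilon$;*
- *(b) $\operatorname{gap}_L(\mathcal T,\mathcal H)\le18\,x\min\{x,L/m\}\,\epsilon$ for all $m\le L\le\infty$;*
- *(c) $\operatorname{gap}_\infty(\mathcal T,\mathcal H)\le18\,x\,\epsilon$ if either machine is reversible.*

The proof fixes a history with a large gap and cuts the range between the two predictions into bands of width $2\epsilon$. At each time, it assigns every state the reward that the rest of the history would produce from it. A dimension argument shows that each band must contain $\Omega(n/x)$ states at $\Omega(m)$ different times. Only $n$ states are available at a time, which limits the number of bands.

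### 4.1 SRMI without the separation assumption

**Lemma 1.** *Almost surely, the hypothesis of SRMI satisfies $\operatorname{gap}_m(\mathcal T,\mathcal H)\le5\epsilon$ in all but finitely many episodes.*

**Corollary 2.** *Let $\mathcal T$ have at most $n$ states, and let $2kn<m\le kn^2$. Almost surely, in all but finitely many episodes, the hypothesis of SRMI satisfies*

$$\operatorname{gap}_\infty(\mathcal T,\mathcal H)\le
\begin{cases}90\,x\,\epsilon&\text{if $\mathcal T$ is reversible,}\\ 90\,x^2\epsilon&\text{in general.}\end{cases}$$

*For every $n\ge5$, some reversible $\mathcal T$ with at most $n$ states forces a gap of at least $x\epsilon/80$ in all episodes.*

The upper bounds follow from Lemma 1 and Theorem 3, applied with $5\epsilon$. The lower bound is Theorem 1 for the largest prime at most $n$, which is at least $n/2$.

## 5 Conclusion

Without a separation assumption, SRMI needs episodes of order $kn^2$ to keep its worst-case error proportional to the noise bound. For $2kn<m\le kn^2$, the loss factor is $\Theta(kn^2/m)$ on reversible environments and at most the square of this in general. Whether merging states can make the loss superlinear in $kn^2/m$ remains open, as does the exact exponent at horizon $2m$.

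## A Noise that satisfies Assumption 1

Both variants below reuse the proof of Theorem 1.

**Symmetric noise.** In Seasons, let each $\mathtt a$-reward be drawn from $U[\mu_i-\epsilon,\mu_i+\epsilon]$ with probability $\eta>0$, and as before otherwise. All outputs are now symmetric with supports of length $2\epsilon$, so Assumption 1 holds.

With probability at least $1-\eta mE$, the wider component is not used in the first $E$ episodes. Theorem 1 then applies to every hypothesis of those episodes. The error can therefore persist for any prescribed number of episodes, with probability arbitrarily close to one.

**Asymmetric noise.** Let $x\ge16$ and $\nu_i=(\epsilon/2)\sin(2\pi i/n)$. Replace the $\mathtt a$-output of season $i$ by a continuous distribution with mean $0$ and support $[\nu_i-3\epsilon/4,\ \nu_i+3\epsilon/4]$. One exists because $0$ lies in the interior of this interval. All means are equal, so Assumption 1 holds.

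By inequality (1) below, a cycle of $n-1$ states predicts the centers $\nu_i$ within $\epsilon/4$ throughout an episode. It is thus consistent with every trace, and all hypotheses have fewer than $n$ states.

On a long enough sequence, each such structure uses one transition in all seasons. The corresponding supports span a length of at least $0.8\epsilon+1.5\epsilon>2\epsilon$. As in Corollary 1, Lemma 3 of [1] therefore fails for the asymmetric version of SRMI, even under Assumption 1. This failure concerns consistency only, since all means are zero.

## B Proofs

### B.1 Proof of Theorem 1 and Corollary 1

**All hypotheses are too small.** Consider $\mathcal T_{n-1}$ with the same amplitude $A$. A decision within an episode is preceded by $i<m/k$ decisions. Since $n\ge5$,

$$\left|\sin\frac{2\pi i}{n}-\sin\frac{2\pi i}{n-1}\right|\le\frac{2\pi m}{kn(n-1)}\le\frac8x. \tag{1}$$

The means of the two machines on $\mathtt a$ therefore differ by at most $8A/x=\epsilon/2$, and the noise adds at most $\epsilon/2$. On other labels, both means are $0$ and the reward lies in $[-\epsilon,\epsilon]$.

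Thus $\mathcal T_{n-1}$ is consistent with every trace of length at most $m$. By Property 2, every hypothesis $\mathcal H$ has fewer than $n$ states.

**Small machines lose track of the season.** Fix a deterministic policy on the states of $\mathcal M_k$ and $\mathcal H$. From one decision to the next, the state of $\mathcal H$ evolves by a fixed map. It therefore enters a cycle of some length $r<n$.

As $n$ is prime, $\gcd(r,n)=1$. In any $rn$ consecutive decisions on this cycle, each of its states meets each season exactly once.

Apply this to the policy that always plays $\mathtt a$. A single transition of $\mathcal H$ must then predict all of $\mu_0,\dots,\mu_{n-1}$. We have

$$\max_i\mu_i=-\min_i\mu_i\ge A\cos(\pi/n)\ge0.8A,$$

so some prediction is wrong by at least $0.8A=\epsilon x/20$.

For an arbitrary policy of the stated kind, each state of the cycle plays a fixed action. Its expected reward summed over all seasons is $0$, because $\sum_i\mu_i=0$. In contrast, playing $\mathtt a$ exactly when $\mu_i>0$ earns, per decision,

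$$\frac A{2n}\sum_i\left|\sin\frac{2\pi i}n\right|\ \ge\ \frac A{2n}\sum_i\sin^2\frac{2\pi i}n=\frac A4=\frac{\epsilon x}{64}.\qquad\square$$

**Proof of Corollary 1.** Take $k=1$, a prime $n\ge83$, and $m=4n+3$, the length prescribed in [1]. Then $x>20$.

Consider the final structure of a run. On a sufficiently long sequence of $\mathtt a$'s, one of its transitions meets every season. Every choice of outputs thus misses some mean by more than $\epsilon$ and is refuted with positive probability. Yet no further Type 2 counterexample is observed. $\square$

### B.2 Proof of Theorem 2

If $x$ is bounded by a constant, two one-state machines whose means differ by $\epsilon$ suffice. So assume that $x$ is large.

Our machines loop with reward $0$ on labels other than $\mathtt a$ and $\mathtt b$. It is then enough to compare words over $\{\mathtt a,\mathtt b\}$ of lengths at most $m'$ and $2m'$, where $m'=\lfloor m/k\rfloor$. Note that $m'\ge n\ge x$ and $xm'\le n^2$.

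**Parameters.** Let $I$ be the largest integer with $6\cdot64^I\le x$, and put $R=4^I$. Let $c$ be the largest integer with $I(6c^2R+1)\le2m'$. Since $m'\ge6R^3$, we have $c\ge100$ for large $x$.

Put $w=2cR$ and $h=cw=2c^2R$. The choice of $c$ gives

$$I(3h+1)\le2m'<I\bigl(3h(1+1/c)^2+1\bigr)\le3.08\,Ih. \tag{2}$$

**The machines.** States are pairs $(j,y)$ of a *track* $0\le j\le R$ and a position $y\in\mathbb Z_{w-j}$. Writing $\|z\|$ for the distance from $z$ to the nearest integer, the transitions are

$$(j,y)\xrightarrow{\ \mathtt a\ }(j,y+1),\qquad
(j,y)\xrightarrow{\ \mathtt b\ }\left(\left\lfloor2R\left\|\frac y{w-j}\right\|\right\rfloor,\,0\right).$$

Each of these transitions outputs the track of its target. The machine $\mathcal T$ starts in $(1,0)$ and $\mathcal H$ starts in $(0,0)$.

There are at most $(R+1)w\le4cR^2$ states. As $c^2\le m'/(3R)$, the square of this number is at most $6R^3m'\le xm'\le n^2$.

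**Short words.** Suppose both machines are at position $0$, on tracks $j$ and $j'$ with $g=|j-j'|$. If $g=0$, they agree forever. Otherwise, let $g'$ be the difference of their tracks after reading $\mathtt a^t\mathtt b$.

The function $\|\cdot\|$ is 1-Lipschitz and 1-periodic, and $w-R\ge0.995w$. Hence

$$g'\le\frac{2Rtg}{(w-j)(w-j')}+1\le gu+1,\qquad u:=1.011\,t/h .$$

If $u\ge3/2$, then $gu+3\le(g+2)u$. If $u<3/2$, then $gu+3\le(g+2)(1+u/3)$, because the difference is $(g-1)(1-2u/3)\ge0$. Both $u$ and $1+u/3$ are at most $e^{u/e}$, so

$$g'+2\le(g+2)\,e^{u/e}.$$

Initially $g=1$, and trailing $\mathtt a$'s do not change the tracks. By (2), the gap on words of length at most $m'$ is at most

$$3\exp\left(\frac{1.011\,m'}{eh}\right)\le3e^{0.573I}\le3\cdot1.8^I .$$

**A longer word.** The word $(\mathtt a^{3h}\mathtt b)^I$ has length at most $2m'$ by (2). As $w$ divides $h$, the machine $\mathcal H$ returns to $(0,0)$ after each block.

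Suppose $\mathcal T$ begins a block on track $j\le R/4$. Then

$$\frac{3h}{w-j}=3c+\frac{3cj}{w-j},\qquad 2R\cdot\frac{3cj}{w-j}=\frac{3jw}{w-j}\in[3j,4j].$$

Since $4j\le R$, the fraction $3cj/(w-j)$ is at most $1/2$. The next track therefore lies in $[3j,4j]$. By induction, the track after $i\le I$ blocks lies in $[3^i,4^i]$, so the final gap is at least $3^I$.

Scale all outputs by $\epsilon/(3\cdot1.8^I)$. Then $\operatorname{gap}_m\le\epsilon$. Since $(5/3)^9>64$ and $64^I>x/384$,

$$\operatorname{gap}_{2m}\ge\frac\epsilon3\left(\frac53\right)^I\ge\frac\epsilon3\left(\frac x{384}\right)^{1/9}.\qquad\square$$

### B.3 Proof of Theorem 3

Scale the rewards so that $\epsilon=1$, and identify the states of $\mathcal T$ with distinct integers. A *configuration* is a triple $(s,p,q)$ of states of the MDP, of $\mathcal T$, and of $\mathcal H$. Its *depth* is the length of a shortest trajectory that reaches it, or $\infty$ if there is none.

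Let $G=\operatorname{gap}_L(\mathcal T,\mathcal H)$, taking $L=\infty$ for (a) and (c). Choose a shortest trajectory that attains $G$, with MDP states $s_0,\dots,s_{N+1}$ and labels $\lambda=\ell_1\cdots\ell_{N+1}$.

Its configurations at times $0,\dots,N$ are distinct, since otherwise a loop could be removed. Hence

$$N+1\le\min\{L,kn^2\}. \tag{3}$$

After negating all rewards if necessary, $\mathcal T(\lambda)=\mathcal H(\lambda)+G$.

**Bands.** For $0\le t\le N$ and a state $v$ of either machine, let $\psi_t(v)$ be the mean of the last output when $\ell_{t+1}\cdots\ell_{N+1}$ is read from $v$. For $t<N$, with $\delta$ the transition function,

$$\psi_t(v)=\psi_{t+1}(\delta(v,\ell_{t+1})). \tag{4}$$

Let $J=\lfloor G/2\rfloor$, and consider the $J$ thresholds $\theta=\mathcal H(\lambda)+2j-1$ for $1\le j\le J$. Define

$$Z_{\theta,t}=\{p\text{ a state of }\mathcal T:\ \theta-1\le\psi_t(p)<\theta+1\}.$$

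For fixed $t$, these $J$ sets are disjoint. By (4), the word $\ell_{t+1}\cdots\ell_N$ maps $Z_{\theta,t}$ into $Z_{\theta,N}$.

**Lemma 2.** *For every threshold $\theta$ and integer $\kappa\ge1$, at least $m-kn(\kappa+1)$ times $t\in\{0,\dots,N\}$ satisfy $|Z_{\theta,t}|\ge\kappa$.*

*Proof.* Call a configuration $(s,p,q)$ *crossing at time $t$* if

- $s=s_t$,
- $p\notin Z_{\theta,t}$, and
- exactly one of $\psi_t(p)$ and $\psi_t(q)$ is at least $\theta$.

Such a configuration has $|\psi_t(p)-\psi_t(q)|>1$. Let $d_t$ be the least depth of a configuration crossing at time $t$. This sequence has three properties.

1. The chosen trajectory is in a crossing configuration at every time, since $\mathcal H(\lambda)<\theta$ and $\mathcal T(\lambda)\ge\theta+1$. Thus each $d_t$ is finite and $d_0=0$.
2. The MDP transition from $s_t$ to $s_{t+1}$ takes a configuration crossing at time $t$ to one crossing at time $t+1$, by (4). Thus $d_{t+1}\le d_t+1$.
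3. Suppose a configuration crossing at time $N$ had depth less than $m$. Appending the last transition would give an attainable sequence of length at most $m$ with gap above $1$. Thus $d_N\ge m$.

For each $d\in\{0,\dots,m-1\}$, we can therefore choose a time $t(d)$ with $d_{t(d)}=d$. These times are distinct. Let $C_d$ be a configuration of depth $d$ that is crossing at time $t(d)$.

With $t=t(d)$ and brackets denoting indicators, define

$$F_d(s,p,q)=[s=s_t]\cdot\prod_{z\in Z_{\theta,t}}(p-z)\cdot\Bigl([\psi_t(p)\ge\theta]-[\psi_t(q)\ge\theta]\Bigr).$$

This function is nonzero exactly on the configurations crossing at time $t(d)$. Hence $F_d(C_d)\ne0$, while $F_d(C_{d'})=0$ for $d'<d$. So $F_0,\dots,F_{m-1}$ are linearly independent.

If $|Z_{\theta,t(d)}|<\kappa$, the product is a polynomial in $p$ of degree less than $\kappa$. Then $F_d$ has the form

$$f(s,p)+\sum_{i=0}^{\kappa-1}p^{\,i}g_i(s,q).$$

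Functions of this form make up a space of dimension at most $kn(\kappa+1)$. At most that many values of $d$ can therefore have $|Z_{\theta,t(d)}|<\kappa$. $\square$

**Part (a).** Apply Lemma 2 with $\kappa=1$. As $m>2kn$, every threshold has a nonempty set $Z_{\theta,t}$ for some $t$. Then $Z_{\theta,N}$ is nonempty as well. By disjointness $J\le n$, so $G<2n+2$.

If $m<8kn$, then $n<8x$, so $G<16x+2\le18x$, which proves (b) and (c). From now on, let $m\ge8kn$ and put

$$\kappa=\left\lfloor\frac m{2kn}\right\rfloor-1\ \ge\ \frac m{4kn}=\frac n{4x}.$$

By Lemma 2, each threshold has $|Z_{\theta,t}|\ge\kappa$ for at least $m/2$ times $t$.

**Part (b).** Summing over thresholds and times gives

$$J\cdot\frac m2\cdot\frac n{4x}\ \le\ \sum_{t=0}^N\sum_\theta|Z_{\theta,t}|\ \le\ n(N+1).$$

With (3), this yields $J\le8x\min\{x,L/m\}$. The claim follows from $G<2J+2$ and $x\min\{x,L/m\}\ge1$.

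**Part (c).** The statement is symmetric in the two machines, so we may take $\mathcal T$ to be the reversible one. At most one set $Z_{\theta,N}$ contains the sink.

For every other threshold, the map from $Z_{\theta,t}$ into $Z_{\theta,N}$ is injective, because merged states would end in the sink. Hence $|Z_{\theta,N}|\ge\kappa$. By disjointness $(J-1)\kappa\le n$, so $J\le4x+1$ and $G<8x+4\le18x$. $\square$

### B.4 Proof of Lemma 1

Consider only the episodes after the final structure is reached. There are finitely many attainable sequences of length at most $m$, so it suffices to treat one such $\lambda$. Let $e$ be the last transition that the final structure takes on $\lambda$. Every reward observed at the end of $\lambda$ is within $2\epsilon$ of $\mathcal T(\lambda)$.

Suppose first that $X$ eventually contains a trace with a reward $r$ on transition $e$. By Property 1, all later hypotheses satisfy $|\mathcal H(\lambda)-r|\le\epsilon$. Almost surely, $\lambda$ occurs again and ends with some reward $r'$. The hypothesis after that episode is consistent with both rewards, so $|r-r'|\le2\epsilon$. From then on,

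$$|\mathcal H(\lambda)-\mathcal T(\lambda)|\le|\mathcal H(\lambda)-r|+|r-r'|+|r'-\mathcal T(\lambda)|\le5\epsilon .$$

Suppose instead that no trace in $X$ ever uses $e$. Whenever $|\mathcal H(\lambda)-\mathcal T(\lambda)|>3\epsilon$, an episode beginning with $\lambda$ would be a counterexample that uses $e$. If this inequality held in infinitely many episodes, Property 3 and the conditional Borel–Cantelli lemma would almost surely produce such a counterexample. It therefore holds only finitely often, almost surely. $\square$
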